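# CRITICAL LENGTHS OF CESÀRO MEANS FOR THE ASYMPTOTIC REGULARITY OF HALPERN TYPE SEQUENCES IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Cho and Zhou studied a two-step sequence of Halpern type, built from Cesàro means of a nonexpansive mapping $T$, under the hypothesis $\|x_n-Tx_n\|\to0$. We ask how long the means may be if this hypothesis is to hold for every nonexpansive self-mapping of a bounded convex set in any normed space. Take means of $I,T,\dots,T^{\lfloor n^a\rfloor}$ with $0<a\le1$, anchor weights of exact order $1/n$, and a constant inner weight $\beta$. The necessary and sufficient condition is then $a<5/8$ if $\beta\in\{0,1\}$, and $a<5/6$ if $0<\beta<1$. For $a>5/6$, which includes the original sequence, the failure is complete: for any inner weights and any anchor weights with divergent sum, there is an example on a ball of $\ell_\infty$ in which $\|x_n-Tx_n\|$ tends to the diameter of the ball.

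*2020 Mathematics Subject Classification.* 47H09, 47J26, 60G42.

*Key words and phrases.* Nonexpansive mapping, Cesàro mean, Halpern iteration, asymptotic regularity, coupling.

In what follows, $E$ is a real normed space, $D$ is a nonempty bounded convex subset of $E$, and $T$ maps $D$ into itself. Nothing is assumed about the geometry of the norm.

**Definition 1.** (1) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$.

(2) A sequence $\{x_n\}$ in $D$ is *asymptotically regular* if $\|x_n-Tx_n\|\to0$.

From now on $T$ is nonexpansive. The two classical averaging methods are asymptotically regular in every normed space. In [10], Ishikawa proved this for

$$x_n=(1-q_n)x_{n-1}+q_nTx_{n-1}\tag{1}$$

when $q_n\ge0$, $\sum q_n=\infty$ and $\sup q_n<1$. In [7], Cominetti, Soto and Vaisman obtained the rate conjectured by Baillon and Bruck [1]. In [2], Bravo and Cominetti showed by examples in $\ell_\infty$ that this rate is sharp. For Halpern's sequence [9]

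$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\tag{2}$$

asymptotic regularity in any normed space follows from the conditions of Wittmann [19], namely $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$; see [12].

We are concerned with what happens when $T$ is replaced by its Cesàro means. Fix $0<a\le1$ and put

$$N_n=\lfloor n^a\rfloor,\qquad A_n=\frac1{N_n+1}\sum_{j=0}^{N_n}T^j.\tag{3}$$

Given $u,x_0\in D$, *anchor weights* $\alpha_n\in[0,1]$ and *inner weights* $\beta_n\in[0,1]$, define

$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)A_nx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)A_ny_n,\end{cases}\qquad n\ge0.\tag{4}$$

The closest earlier results are these.

(I) For $a=1$ and $\beta_n=1$, strong convergence was studied by Shimizu and Takahashi [14] in Hilbert spaces, and by Shioji and Takahashi [15] in uniformly convex spaces with a uniformly Gâteaux differentiable norm. In a uniformly convex space, Bruck's theorem [5] gives $\|A_nx-TA_nx\|\to0$ uniformly on $D$; a rate is found in [8]. Hence (4) is asymptotically regular there as soon as $\alpha_n\to0$.

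(II) Without convexity of the norm, Kirk [11] showed that a mean of $I,T,\dots,T^N$ with fixed $N\ge1$ has the same fixed points as $T$. Suzuki [18] proved the convergence of Mann type sequences with asymptotically invariant means when $D$ is compact.

(III) For $a=1$ and general $\beta_n$, the sequence (4) is due to Chang, Cho and Zhou [6]. They work with a uniformly Gâteaux differentiable norm, drop uniform convexity, and take asymptotic regularity as a hypothesis. They also admit Lipschitz constants $k_j\ge1$ for $T^j$, subject to $\sum_n\big(\frac1{n+1}\sum_{j\le n}k_j-1\big)<\infty$. Since the harmonic series diverges, this forces every $k_j$ to equal $1$, so we lose nothing by treating nonexpansive mappings.

Does the hypothesis in (III) follow from conditions on the parameters alone, as it does for (1) and (2)? If not, how much must the means be shortened, and does the inner step help?

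**Definition 2.** The scheme (4), with given $a$, $\{\alpha_n\}$ and $\{\beta_n\}$, is *universally regular* if $\{x_n\}$ is asymptotically regular for every choice of $E$, $D$, $T$, $u$ and $x_0$.

We show that for $a=1$ no weights with $\sum\alpha_n=\infty$ give universal regularity. For $\alpha_n$ of exact order $1/n$ and $\beta_n=\beta$, the critical exponent is $5/8$ if $\beta\in\{0,1\}$ and $5/6$ if $0<\beta<1$. Thus, for these weights and $5/8\le a<5/6$, the inner step of [6] turns a scheme that can fail into one that cannot. We know of no earlier threshold of this kind for growing means.

Below, $c$ and $C$ denote positive constants that depend only on the parameters of (4) and may change from line to line. We begin with a known estimate.

**Lemma 3.** ([7, Section 2], [3, Lemma 2.1]) *Let $q_0=1$, let $q_i\in(0,1)$ for $i\ge1$, and put $p_i^n=q_i\prod_{h=i+1}^n(1-q_h)$. If $v_0=z_0$ and $v_n=(1-q_n)v_{n-1}+q_nz_n$ in a normed space, then*

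$$v_n-v_m=\sum_{i=0}^m\sum_{j=m+1}^np_i^mp_j^n(z_j-z_i),\qquad0\le m\le n.\tag{5}$$

*The numbers defined by $c_{-1,n}=1$ and $c_{m,n}=\sum_{i=0}^m\sum_{j=m+1}^np_i^mp_j^nc_{i-1,j-1}$ satisfy*

$$c_{n,n+1}\le\Big(\sum_{i=1}^nq_i(1-q_i)\Big)^{-1/2}.$$

We need a version for varying mappings. The one in [3, Corollary 4.6] accumulates an error at every step, which is too costly here.

**Lemma 4.** *Let $\operatorname{diam}D\le1$, let $V_1,V_2,\dots$ be nonexpansive self-mappings of $D$, and let $0=f_1\le f_2\le\cdots$ satisfy $\|V_iz-V_jz\|\le f_j-f_i$ for $i\le j$ and $z\in D$. If $v_0\in D$ and $v_n=(1-q_n)v_{n-1}+q_nV_nv_{n-1}$ with $q_n\in(0,1)$, then*

$$\|v_{n+1}-v_n\|\le\Big(\sum_{i=1}^nq_i(1-q_i)\Big)^{-1/2}+f_{n+1}.$$

*Proof.* Put $z_0=v_0$ and $z_i=V_iv_{i-1}$. Put also $\Phi_n=\sum_{i=1}^nq_if_i$, $\eta_0=0$ and $\eta_i=\Phi_{i-1}+f_i$. Since $\Phi_n=(1-q_n)\Phi_{n-1}+q_n\eta_n$, the identity (5) holds for $(\Phi,\eta)$ as well as for $(v,z)$.

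We show by induction on $n$ that $\|v_n-v_m\|\le c_{m,n}+\Phi_n-\Phi_m$ for $0\le m\le n$. For $1\le i<j\le n$, the induction hypothesis gives

$$\|z_j-z_i\|\le\|v_{j-1}-v_{i-1}\|+f_j-f_i\le c_{i-1,j-1}+\eta_j-\eta_i.$$

The resulting bound also holds for $i=0$, because $c_{-1,j-1}=1$ and $\eta_j\ge0$. Substitution in (5) completes the induction. Now use Lemma 3 and $\Phi_{n+1}-\Phi_n\le f_{n+1}$. $\square$

It is convenient to number the two lines of (4) consecutively. Put

$$w_{2n}=x_n,\quad w_{2n+1}=y_n,\quad M_{2n}=M_{2n+1}=N_n,$$

$$b_{2n}=\beta_n,\quad b_{2n+1}=0,\quad\gamma_{2n}=0,\quad\gamma_{2n+1}=\alpha_n.$$

Let $\nu_k$ be the mixture of the unit mass at $0$, with weight $b_k$, and the uniform law on $\{0,\dots,M_k\}$, with weight $1-b_k$. Then

$$w_{k+1}=\gamma_ku+(1-\gamma_k)\sum_j\nu_k(j)T^jw_k.\tag{6}$$

From here on $q_k=1-\nu_k(0)$, $\mu_k$ is the mean of $\nu_k$, and $\Lambda_k=\sum_{l<k}\mu_l$. Our examples come from a random process that runs through (6) backwards.

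**Definition 5.** Fix an integer $K\ge1$. A *particle* carries independent random data: for each *level* $l\in\{0,\dots,K-1\}$, an integer $U_l$ with law $\nu_l$ and a *mark* that is present with probability $\gamma_l$. Its position $(k,j)$ consists of a level $k$ and a *clock* $j$. In one unit of time it moves as follows.

(1) If $j>1$, it goes to $(k,j-1)$.

(2) If $j=1$, it *renews*: it inspects the levels $k-1,k-2,\dots$ down to the first $l$ with $U_l>0$, and goes to $(l,U_l)$. If there is no such $l$, it goes to $(0,0)$ and stays there.

The particle *dies* at the first renewal that inspects a marked level or leads to $(0,0)$. Death does not affect its motion.

A *pair* consists of two possibly dependent particles, started at $(K,1)$ and $(K,2)$, with the following property:

(P) Given everything inspected by both up to any time, the uninspected data of each one have their original law.

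The *gap* is the absolute difference of the two levels. A renewal is *single* if the other particle does not renew at the same time.

Since time is discrete, (P) also holds at stopping times. The next lemma adapts the optimal transport construction of Bravo and Cominetti [2] to the powers of $T$. Recursive distances of this type are also known as behavioural pseudometrics [4].

**Lemma 6.** *Let $D=[0,1]^{\mathbb N}\subset\ell_\infty$. For any parameters in (4), there are a nonexpansive $T:D\to D$ and a point $u=x_0\in D$ such that, for every $K\ge1$, some pair satisfies*

$$1-\|w_K-Tw_K\|=\mathbb P(\text{the two particles die at the same time}).\tag{7}$$

*Proof.* Let $S=\{*\}\cup\{(k,j):k\ge0,\ j\ge1\}$. For $j\ge1$ let $e_{k,j}$ be the unit mass at $(k,j)$, and define

$$e_{0,0}=\delta_*,\qquad e_{k+1,0}=\gamma_k\delta_*+(1-\gamma_k)\sum_j\nu_k(j)e_{k,j}.\tag{8}$$

Consider the Markov chain on $S$ that moves from $(k,j)$ according to $e_{k,j-1}$ and stops at $*$. Give $*$ the rank $0$ and $(k,j)$ the rank $j+\sum_{l<k}M_l$. Every move lowers the rank. We may therefore define $d$ recursively by $d(*,*)=0$, by $d(*,s)=d(s,*)=1$ for $s\ne*$, and by

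$$d\big((k,j),(l,i)\big)=W(e_{k,j-1},e_{l,i-1}),\tag{9}$$

where $W$ is the least transport cost for the cost function $d$. Induction on the rank, using the triangle inequality for $W$, shows that $d$ is a pseudometric bounded by $1$.

Let $e,e'$ be any two of the finitely supported measures $e_{k,j}$, $k,j\ge0$. By Kantorovich duality, there is a $1$-Lipschitz function $f:S\to[0,1]$ with $\int f\,de-\int f\,de'=W(e,e')$. List these functions as $f_1,f_2,\dots$ and put $\hat e=(\int f_i\,de)_i\in D$. Then $\|\hat e-\hat e'\|=W(e,e')$.

By (9), the rule $T\hat e_{k,j}=\hat e_{k,j+1}$ is well defined and isometric. Extend each coordinate of $T$ to a $1$-Lipschitz function on $D$ and truncate it to $[0,1]$. This gives a nonexpansive self-mapping of $D$. With $u=x_0=\hat e_{0,0}$, comparison of (6) and (8) yields $w_k=\hat e_{k,0}$. Hence

$$\|w_K-Tw_K\|=d\big((K,1),(K,2)\big).$$

Run two copies of the chain from $(K,1)$ and $(K,2)$, using at each step a plan that is optimal in (9), until one of them reaches $*$. Their distance is a martingale. It ends at $0$ if they reach $*$ together and at $1$ otherwise.

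By (8), a particle whose position is replaced by $*$ at its death is a copy of this chain. So after each step we draw the newly inspected data of each particle from their conditional law given its new state. After the first death we let the particles run independently. At every step, the new data of each particle have the correct law given the whole past. This gives (P) and (7). $\square$

The set $D$ in Lemma 6 is a ball of $\ell_\infty$, so $T$ has a fixed point by the theorem of Sine [16] and Soardi [17].

The next two lemmas hold for every pair, uniformly in $K$, and for all sufficiently large integers $Q$. Note that $q_l\ge1/2$ for odd $l\ge3$. Hence a renewal from a level at least $Q$ inspects at most two levels with probability at least $1/2$, and at most $C$ levels on average. Given that it lands at a level $l>0$, its new clock is uniform on $\{1,\dots,M_l\}$.

**Lemma 7.** *Let $I\subset[Q,2Q]$ be an interval of integers with $|I|\ge\sqrt Q$, and let $1\le R\le2\sqrt Q$. Consider the single renewals made while the lower of the two levels lies in $I$.*

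(a) *Their expected number is at most $C|I|$.*

(b) *The expected number of those made while the gap is at most $R$ is at most $CR\sqrt{|I|}$.*

*Both bounds also hold conditionally on the past at a stopping time, for the renewals made from that time on.*

*Proof.* Put $M=Q^a$. All estimates below hold conditionally on the past.

(a) The lower level lies in $I$ during a time interval of length at most $C|I|M$. Each renewal in that interval produces a clock of size at least $cM$ with probability at least $c$. A particle can receive such a clock at most $C|I|$ times in the interval. This proves (a).

(b) For positions $(k,j)$ and $(k',j')$, put

$$Z=(j+\Lambda_k)-(j'+\Lambda_{k'}).$$

Until the particle reaches $(0,0)$, each step changes $j+\Lambda_k$ by $-1+\sum(U_l-\mu_l)$, where the sum runs over the levels inspected in that step. By Wald's identities, this sum has mean zero, and its second moment is at most $CM^2$ when $k\le3Q$.

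Let $\theta$ be the first time under consideration at which the lower level is in $I$ and the gap is at most $R$. If there is no such time, there is nothing to count. Let $\theta'$ be the first time at which the lower level is below $I$. Between $\theta$ and $\theta'$, each particle renews at most $|I|+R\le3|I|$ times, always from levels in $[Q,3Q]$. So $Z$ is a martingale on this time interval, and

$$\mathbb E|Z_{\theta'}-Z_\theta|\le CM\sqrt{|I|}.\tag{10}$$

The function $g(x)=(x^2+R^2M^2)^{1/2}$ is convex, so $g(Z)$ has nonnegative drift at every step. At a renewal counted in (b) we have $|Z|\le CRM$, and with probability at least $c$ the increment of $Z$ has modulus between $cM$ and $CM$. On the range concerned, $g''\ge c/(RM)$. The drift at such a step is therefore at least $cM/R$. Since $g$ is $1$-Lipschitz, (10) bounds the expected total drift, and (b) follows. $\square$

**Lemma 8.** *Let $a>1/2$ and $\lambda\in\{1/8,1/3\}$, and suppose that*

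$$q_l(1-q_l)\le Cl^{3\lambda-1},\qquad l\ge1.\tag{11}$$

*There is a constant $C_0\ge1$ with the following property. Put $L=Q^\lambda$ and, for $L\le R\le\sqrt Q$,*

$$\tau(R)=\Big\lceil C_0\,\frac QR\,\log\frac{eR}L\Big\rceil.\tag{12}$$

*Suppose that at a stopping time the clocks are equal, the lower level is in $[Q-4,2Q]$, and the gap is at least $R$. Then the conditional probability that the clocks are equal after each of the next $\tau(R)$ renewals is at most $C(L/R)^2$.*

*Proof.* Write $\tau=\tau(R)$, so that $R\le\sqrt Q\le\tau\le2C_0Q/L=o(Q)$. Let $k<k'$ be the two levels, and let $U_l$ and $U'_l$ be the data of the lower and the upper particle. Denote the event in question by $\Omega$.

(I) Suppose that $k'>4Q$. On $\Omega$, every positive $U'_l$ with $k'-\tau\le l<k'$ is also a clock of the lower particle, so it is at most $M_{2Q}$. These levels exceed $3Q$, and for each odd one $\mathbb P(U'_l\le M_{2Q})\le1-c$. Hence $\mathbb P(\Omega)\le e^{-c\tau}\le C(L/R)^2$.

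(II) Suppose that $k'\le4Q$. Put $G(l)=\sum_{i<l}q_i$. This function is nondecreasing, and

$$\tfrac14(l'-l)-1\le G(l')-G(l)\le l'-l,\qquad2\le l\le l'.$$

Let $Y(l)$ be the number of $i\in[l,k)$ with $U_i>0$. Consider the event that

$$|Y(l)-G(k)+G(l)|\le R/20\qquad\text{for }k-5\tau\le l\le k,\tag{13}$$

and that the corresponding inequalities hold for the upper particle, with $k'$ in place of $k$. By (11) and Kolmogorov's inequality, this event fails with probability at most

$$\frac{C\tau L^3}{QR^2}\le C\Big(\frac LR\Big)^3\log\frac{eR}L\le C\Big(\frac LR\Big)^2.$$

On this event $Y(k-5\tau)\ge\tau$, and likewise for the upper particle. So the first $\tau$ renewals of each particle land in the range covered by its inequalities. If their $i$-th renewals land at $l$ and $l'$, where $i\le\tau$, then

$$G(l')-G(l)\ge G(k')-G(k)-R/10\ge R/8.$$

Thus $l'-l\ge2s$, where $s=\lfloor R/16\rfloor$. If $\Omega$ also occurs, then $U'_{l'}=U_l\le M_{l'-2s}$. Consequently

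$$U'_{2n+1}\le N_{n-s}\qquad\text{whenever }k'-\tau\le2n+1<k'.\tag{14}$$

The event (14) involves only the upper particle. By (P), its probability is

$$\prod_n\frac{N_{n-s}+1}{N_n+1}\le\exp\Big(-cQ^{-a}\sum_n(N_n-N_{n-s})\Big).$$

Here $n$ runs through $h\ge\tau/3$ consecutive integers ending at some $n_1\le2Q$. Since $\tau Q^{a-1}\ge Q^{a-1/2}\to\infty$, we have

$$\sum_n(N_n-N_{n-s})=\sum_{i=0}^{s-1}(N_{n_1-i}-N_{n_1-h-i})\ge s\big(ah(2Q)^{a-1}-1\big)\ge cR\tau Q^{a-1}.$$

So (14) has probability at most $\exp(-cR\tau/Q)$, with $c$ independent of $C_0$. For $C_0\ge2/c$ this is at most $(L/R)^2$. $\square$

We turn to the theorems, starting with short means.

**Theorem 9.** *Let $\alpha_n=O(1/n)$ and $\beta_n=\beta$ for all $n$. Suppose that $a<5/8$ if $\beta\in\{0,1\}$, and that $a<5/6$ if $0<\beta<1$. Then there are $C,\kappa>0$, depending only on the parameters, such that every sequence (4) in every normed space satisfies*

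$$\|x_n-Tx_n\|\le Cn^{-\kappa}\operatorname{diam}D,\qquad n\ge1.$$

*Proof.* We may assume that $\operatorname{diam}D=1$. Put $\lambda=1/8$ if $\beta\in\{0,1\}$ and $\lambda=1/3$ otherwise, so that $a<\frac12+\lambda$.

If $\beta=1$, the even steps of (6) do nothing. In this proof we delete them, taking $w_k=x_k$, $M_k=N_k$, $b_k=0$ and $\gamma_k=\alpha_k$. In all cases we then have $1-b_k\ge c$, $\gamma_k=O(1/k)$ and $M_k=c_0k^a+O(1)$ with $c_0>0$. Moreover, for large $k$,

$$q_k(1-q_k)+q_{k+1}(1-q_{k+1})\ge ck^{3\lambda-1}.\tag{15}$$

Indeed, if $\beta\in\{0,1\}$, then $q_k(1-q_k)=M_k/(M_k+1)^2\ge ck^{-5/8}$. Otherwise $q_{2n}\to1-\beta\in(0,1)$.

Choose $r$, and then $\delta\in(0,\lambda)$, such that

$$\max\{0,a-\tfrac12\}<r<\min\{a,\lambda\},\qquad\max\{r,a-r\}<\tfrac12(1-\delta).\tag{16}$$

For large $K$, put $m=\lfloor K^{1-\delta}\rfloor$ and $R=K^r$.

(I) We first remove the anchor and bound the steps. Let $v_k$, $K-2m\le k\le K$, be generated from $v_{K-2m}=w_{K-2m}$ by (6) with every $\gamma_k$ replaced by $0$. Then

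$$\|v_K-w_K\|\le\sum_{k=K-2m}^{K-1}\gamma_k\le CK^{-\delta}.\tag{17}$$

We have $v_{k+1}=(1-q_k)v_k+q_kV_kv_k$, where $V_k=M_k^{-1}\sum_{j=1}^{M_k}T^j$. For $k\le l$ and $z\in D$,

$$\|V_kz-V_lz\|\le1-M_k/M_l\le\log M_l-\log M_k.$$

Let $h=\lceil K^{1-\lambda}\rceil\le m$. For $K-m\le k<K$, apply Lemma 4 with the initial point $v_{k-h}$. By (15),

$$\|v_{k+1}-v_k\|\le C(hK^{3\lambda-1})^{-1/2}+\log\frac{M_k}{M_{k-h}}\le C(K^{-\lambda}+K^{-a}).\tag{18}$$

(II) Next we express the residual through a Markov chain. Put $M=M_{K-m}$, so that $M\le M_k\le3M/2$ for $K-m\le k\le K$. For an integer $z$ with positive and negative parts $z^+$ and $z^-$, let

$$\varphi(k,l,z)=\|T^{z^+}v_k-T^{z^-}v_l\|.$$

Run the following chain for $m$ steps from $(k,l,z)=(K,K,1)$. If $z\le0$, draw $j$ from $\nu_{k-1}$ and move to $(k-1,l,z+j)$. If $z>0$, draw $j$ from $\nu_{l-1}$ and move to $(k,l-1,z-j)$. At all times $|z|\le3M/2$.

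We have $v_k=\sum_j\nu_{k-1}(j)T^jv_{k-1}$ and $\|T^iv_k-T^jv_l\|\le\varphi(k,l,i-j)$. By convexity of the norm, $\varphi$ is therefore a submartingale along the chain. The process

$$X=(z+\Lambda_k-\Lambda_l)/M$$

is a martingale with $|X_0|\le1$. Its increments have modulus at most $2$ and conditional variance at least $c$.

Let $\theta$ be the first time $t$ at which one of the following holds:

$$\text{(i) }z_t=0\text{ and }|X_t|\le2R;\qquad\text{(ii) }|X_t|\ge\sqrt m;\qquad\text{(iii) }t=m.$$

In case (i) we have $|k-l|\le CR$, because $\mu_i\ge cM$ in the range concerned. By (18), $\varphi$ is then at most $CR(K^{-\lambda}+K^{-a})$.

(III) It remains to show that (ii) and (iii) are unlikely. Suppose that $t<\theta$ and $|X_t|\le R$. Then $z_t\ne0$. If $|z_t|\le M$, the next step leads to $z=0$ with probability at least $c/M$. If $|z_t|>M$, then with probability at least $c$ the next $j$ lies in $[M/2,M]$, which leaves $1\le|z|\le M$. In both cases $\theta\le t+2$ with conditional probability at least $c/M$. Since $\sum_t\mathbb P(t<\theta\le t+2)\le2$, we get

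$$\mathbb E\,\#\{t<\theta:|X_t|\le R\}\le CM.$$

Let $g(x)=|x|$ for $|x|\ge R/2$ and $g(x)=x^2/R+R/4$ otherwise. The drift of $g(X)$ is zero when $|X|>R$ and is always at most $4/R$. Hence

$$\mathbb E|X_\theta|\le\mathbb Eg(X_\theta)\le C(R+M/R).$$

We finish as in the usual hitting estimate for martingales (cf. [13, Chapter 17]). Optional stopping gives

$$c\,\mathbb E\theta\le\mathbb EX_\theta^2\le(\sqrt m+2)\,\mathbb E|X_\theta|.$$

By Markov's inequality, each of (ii) and (iii) holds at time $\theta$ with probability at most $C(R+M/R)/\sqrt m$. As $\varphi\le1$, the submartingale property and (17) yield

$$\|w_K-Tw_K\|\le C\Big(K^{-\delta}+K^{r-\lambda}+K^{r-a}+\frac{K^r+K^{a-r}}{K^{(1-\delta)/2}}\Big).$$

By (16), all the exponents are negative. $\square$

**Theorem 10.** *Let $\sum\alpha_n=\infty$. Let $T$ and $u=x_0$ be given by Lemma 6 on the ball $D=[0,1]^{\mathbb N}$ of $\ell_\infty$, whose diameter is $1$.*

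(a) *If $a>5/6$, then $\|x_n-Tx_n\|\to1$, with no further condition on $\{\alpha_n\}$ or $\{\beta_n\}$.*

(b) *If $a>5/8$, $\alpha_n=O(1/n)$ and all $\beta_n\in\{0,1\}$, then $\|x_n-Tx_n\|\to1$.*

(c) *Let $c/n\le\alpha_n\le C/n$ for $n\ge1$. If $a=5/6$, or if $a=5/8$ and all $\beta_n\in\{0,1\}$, then $\liminf\|x_n-Tx_n\|>0$.*

*Proof.* Take $\lambda=1/3$ in (a) and in the first case of (c). Take $\lambda=1/8$ in the remaining cases, where $q_l(1-q_l)\le1/(M_l+1)$. Then (11) holds and $a\ge\frac12+\lambda$. We estimate the probability in (7) for $K=2n$.

(I) Call a single renewal an *entry* if it inspects at most four levels and makes the clocks equal. Let $Q$ be large, let $L=Q^\lambda$, and let $I$ be as in Lemma 7. An entry *belongs to $I$* if the lower level just before it lies in $I$. Its *class* is the largest $R\in\{L,2L,4L,\dots\}$ that exceeds neither $\sqrt Q$ nor the gap just after the entry. If there is no such $R$, its class is $L$.

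A single renewal from a level at least $Q$ is an entry with conditional probability at most $CQ^{-a}$. Therefore

$$\mathbb E\,\#\{\text{entries of class }R\text{ belonging to }I\}\le CR\sqrt{|I|}\,Q^{-a},\tag{19}$$

also conditionally from a stopping time on. Indeed, if $R\le\sqrt Q/2$, the gap before the entry is at most $2R+4\le3R$ and Lemma 7(b) applies. If $R>\sqrt Q/2$, use Lemma 7(a) and $|I|\le CR\sqrt{|I|}$.

Call an entry of class $R$ *long* if the clocks are equal after each of the next $\tau(R)$ renewals. Its conditional probability of being long is at most $C(L/R)^2$. This is Lemma 8 for $R>L$ and is trivial for $R=L$. Summing over the classes, we obtain

$$\mathbb P(\text{a long entry belongs to }I)\le C\sqrt{|I|}\,Q^{\lambda-a}.\tag{20}$$

Call an entry of class $R$ *fatal* if both particles are alive after it and the particle that was lower before it has a mark on one of its next $4\tau(R)$ uninspected levels. In case of a tie, the first particle counts as the lower one. Let $\varepsilon_Q$ be the probability that a fatal entry belongs to $[Q,2Q]$.

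If $\alpha_n=O(1/n)$, an entry of class $R$ is fatal with conditional probability at most $C\tau(R)/Q\le CR^{-1}\log Q$. There are $O(\log Q)$ classes, so (19) gives

$$\varepsilon_Q\le CQ^{1/2-a}\log^2Q.\tag{21}$$

For arbitrary $\{\alpha_n\}$ we claim that

$$\varepsilon_Q\le CQ^{3/4-a}\log Q.\tag{22}$$

Fix a class $R$, write $\tau=\tau(R)$, and count the entries before which a specified particle is the lower one. Let $\zeta$ be its highest marked level, with $\zeta=-1$ if it has no mark. Split $[Q,2Q]$ into intervals $I$ with $\tau\le|I|\le2\tau$, and let $I^+$ be $I$ extended downwards by $4\tau+4$ levels.

A fatal entry belonging to $I$ requires $\zeta\le\max I$. This event is decided by the time the particle first has a level at most $\max I$, and we apply (19) from that time on. Each entry is fatal with conditional probability at most $\Gamma_I$, the probability that the particle has a mark in $I^+$. The marks are independent, so $\mathbb P(\zeta\le\max I)\,\Gamma_I=\mathbb P(\zeta\in I^+)$. The expected number of these fatal entries is thus at most

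$$CR\sqrt\tau\,Q^{-a}\,\mathbb P(\zeta\in I^+).$$

The sets $I^+$ have bounded overlap, and $R\sqrt\tau\le C\sqrt{RQ\log Q}$. Summing over $I$, the two particles and the classes proves (22).

(II) We prove (a) and (b). For a large integer $Q_0$, let $B$ be the event that some particle has $U_l=0$ at four consecutive levels, all at least $Q_0/2$. Two of any four consecutive levels are odd, so

$$\mathbb P(B)\le C\sum_{l\ge Q_0/2}l^{-2a}\le CQ_0^{1-2a}.\tag{23}$$

Suppose that the particles die at the same time and that $B$ does not occur. Their clocks are unequal at the start and equal just before death. Consider the last step before death at which the clocks became equal. It is a single renewal, and both particles are alive after it.

If the lower level before this step is below $Q_0$, then one particle has no mark in $[Q_0,K)$. Otherwise the step is an entry belonging to $[Q,2Q]$ for some $Q\in\{Q_0,2Q_0,4Q_0,\dots\}$. Let $R$ be its class. There are two possibilities.

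* Death occurs within the next $\tau(R)$ renewals. As $B$ does not occur and $\tau(R)=o(Q)$, these renewals inspect at most $4\tau(R)$ levels of each particle. Death is then caused by marks on those levels, so the entry is fatal.
* Death occurs later. Then the entry is long, and it is known to be long while both particles are still alive.

By (7), (20) and (23),

$$1-\|x_n-Tx_n\|\le2\prod_{Q_0\le l<2n}(1-\gamma_l)+CQ_0^{1-2a}+\sum_{Q=2^iQ_0,\ i\ge0}\big(CQ^{1/2+\lambda-a}+\varepsilon_Q\big).$$

For fixed $Q_0$, the product tends to $0$ as $n\to\infty$, because $\sum\alpha_n=\infty$. In (a) and (b) we have $a>\frac12+\lambda$. Using (22) in (a) and (21) in (b), we see that the other terms tend to $0$ as $Q_0\to\infty$, uniformly in $n$. This proves (a) and (b).

(III) In (c) we have $a=\frac12+\lambda$. Fix $\eta\in(0,1/4)$, take $Q=Q_0=n$, and let $I$ consist of the integers in $[(1-2\eta)K,K]$. The constants below do not depend on $\eta$.

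Let $H$ be the event that the first particle has a mark at a level at least $(1-\eta)K$. For large $n$,

$$c\eta\le\mathbb P(H)\le C\eta.$$

Let $U_l$ and $U'_l$ be the data of the first and the second particle, and put

$$t_1=1+\sum_{(1-\eta)K\le l<K}U_l,\qquad t_2=2+\sum_{(1-2\eta)K\le l<K}U'_l.$$

On $H$, the first particle dies by time $t_1$, and its level lies in $I$ while it is alive. The level of the second particle lies in $I$ at all times before $t_2$. We have $\mathbb Et_2-\mathbb Et_1\ge c\eta K^{1+a}$, and both variances are at most $CK^{1+2a}$. By Chebyshev's inequality, $\mathbb P(t_2\le t_1)\to0$.

Suppose that $H$ occurs, $B$ does not, $t_1<t_2$, and the particles die together. Then the entry found in (II) belongs to $I$. By (21), the first possibility in (II) has probability $o(1)$.

For the second possibility, let $\theta$ be the first time at which some entry belonging to $I$ is known to be long. By (20), $\mathbb P(\theta<\infty)\le C\sqrt\eta$. The first particle must be alive at time $\theta$, so the mark required by $H$ is still uninspected. By (P), the conditional probability of such a mark is at most $C\eta$. Together with (23), this gives

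$$\mathbb P(H\text{ occurs and the particles die together})\le C\eta^{3/2}+o(1).$$

By (7), $\liminf\|x_n-Tx_n\|\ge c\eta-C\eta^{3/2}$, which is positive for small $\eta$. $\square$

The two theorems combine into the announced criterion.

**Theorem 11.** *Let $0<a\le1$, let $\beta_n=\beta\in[0,1]$, and let $c/n\le\alpha_n\le C/n$ for $n\ge1$, for example $\alpha_n=1/(n+2)$. Then (4) is universally regular if and only if*

$$a<\begin{cases}5/8&\text{when }\beta\in\{0,1\},\\ 5/6&\text{when }0<\beta<1.\end{cases}$$

*Proof.* Necessity: Theorem 10(a) and (b) exclude the exponents above the stated values, and Theorem 10(c) excludes the values themselves.

Sufficiency: This is contained in Theorem 9. $\square$

**Remark 12.** Theorem 9 also applies to an unbounded convex set $D$ if $T$ has a fixed point $p$, as is assumed in [6]. One replaces $D$ by its intersection with the closed ball of centre $p$ and radius $\max\{\|u-p\|,\|x_0-p\|\}$.

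**Remark 13.** Consider the original sequence of [6] with $\alpha_n=1/(n+2)$ and $\beta_n=\beta\in(0,1)$. Part (I) of the proof of Theorem 9, with the anchor removed only from the last $O(K^{2/3})$ steps, remains valid for $a=1$. It gives $\|y_n-x_n\|=O(n^{-1/3})$, and hence $\|x_n-A_nx_n\|=O(n^{-1/3})$, in every normed space. In the example of Theorem 10(a), the iterates are therefore almost fixed by their own Cesàro means, while $T$ moves them by almost the diameter of $D$.

**Remark 14.** The norm of $\ell_\infty$ is not smooth, so Theorem 10 does not contradict the convergence theorems of [6], [14] or [15]. It shows that any proof of asymptotic regularity for their sequences needs an additional property of the space, the set or the mapping. The bound $5/6$ in Theorem 10(a) holds for all anchor weights with divergent sum. The bound $5/8$ has been proved only for $\alpha_n=O(1/n)$, and we have not determined the critical exponents for more slowly decreasing weights.
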